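\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ctl}[1]{[\![#1]\!]}

\title[Mean reflection for the dynamical $\Phi^4_3$ model]{Mean reflection for the dynamical $\Phi^4_3$ model: well-posedness, ergodicity and a transportation cost inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

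\begin{document}
\maketitle

\noindent{\bf Abstract:}
We solve the dynamical $\Phi^4_3$ equation on the torus under the constraint that the expectation of its distribution-valued solution stays above an obstacle of class $C_b^{1,2}$. A global flat solution exists, and it is the limit of renormalised mean reflected equations with mollified noise. It is unique among solutions whose reflection measure has a deterministic density that is $O(t^{-5/6})$ on bounded time intervals. For a time-independent obstacle, its law converges exponentially fast in relative entropy to the entropic projection of the $\Phi^4_3$ measure on the constraint. This limit satisfies a quadratic transportation cost inequality for the $L^2$ distance.

\section{Introduction}

This paper is about mean reflection for a stochastic partial differential equation (SPDE) whose solutions are not functions. The equation is the dynamical $\Phi^4_3$ model on $\T=(\mathbb R/\mathbb Z)^3$, written formally as
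\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\Delta u+u^3-\infty\cdot u=\dot W+\dot K,\qquad t>0,\ x\in\T,\\
&u(0)=u_0,
\end{aligned}\right.
\end{equation}
subject to
\begin{equation}\label{constraint}
\E[u(t,x)]\ge y(t,x).
\end{equation}
Here $\dot W$ is space-time white noise, $\infty\cdot u$ stands for the mass renormalisation, and $y$ is a given obstacle. The unknown $K$ is a deterministic nonnegative measure. It must be \emph{flat}, that is,
\begin{equation}\label{flat}
\int_0^\infty\!\!\int_\T\big(\E[u(t,x)]-y(t,x)\big)K(\mathrm dt,\mathrm dx)=0.
\end{equation}
If $u$ is read as the magnetisation of a near-critical ferromagnet, then $\dot K$ is an external field which is switched on only where it is needed to keep the mean magnetisation above $y$.

Reflected SPDEs with white noise go back to Nualart and Pardoux \cite{NP} and Donati-Martin and Pardoux \cite{DP}; see \cite{SZZ} for recent results on their ergodicity. This theory is one-dimensional for a structural reason. A distribution that dominates a continuous function is a measure, whereas in dimension $d\ge2$ even the linear stochastic heat equation is rougher than that. Reflection in the mean was introduced for backward SDEs by Briand, Elie and Hu \cite{BEH}, and was studied for forward SDEs in \cite{BCGL}. Duan, Hu and Peng \cite{DHP} extended it to SPDEs on $[0,1]$ with Lipschitz coefficients. Our starting point is that \eqref{constraint}, unlike a pathwise constraint, keeps its meaning when $u$ is a distribution.

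Without reflection, Eq.\,\eqref{SPDE} was solved locally in time by Hairer \cite{H} and Catellier and Chouk \cite{CC}, and globally by Mourrat and Weber \cite{MW}. Singular SPDEs with coefficients depending on the law were studied in dimension two in \cite{SSZZ,BM}. To our knowledge, no obstacle problem has previously been solved for the $\Phi^4_3$ equation.

We next recall the transportation cost inequality. For probability measures $\nu,\mu$ on a space of distributions on $\T$, put
\[
W_2(\nu,\mu)^2=\inf_\pi\int|\varphi-\varphi'|_{L^2(\T)}^2\,\pi(\mathrm d\varphi,\mathrm d\varphi'),
\qquad H(\nu|\mu)=\int\log\frac{\mathrm d\nu}{\mathrm d\mu}\dd\nu .
\]
The infimum is over couplings, the cost is $+\infty$ if $\varphi-\varphi'\notin L^2$, and $H(\nu|\mu)=+\infty$ unless $\nu\ll\mu$. One writes $\mu\in T_2(C)$ if $W_2(\nu,\mu)^2\le2CH(\nu|\mu)$ for all $\nu$. This inequality is due to Talagrand \cite{T} for Gaussian measures, and it follows from a logarithmic Sobolev inequality \cite{OV}. Its version on path space with the uniform norm was proved for one-dimensional stochastic heat equations in \cite{SZ}. Zhang and Qian \cite{ZQ}, whose paper prompted this one, treated the mean reflected equations of \cite{DHP} on a finite time interval.

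We prove that \eqref{SPDE}--\eqref{flat} is globally well posed for $C_b^{1,2}$ obstacles, in a class of reflection measures with densities. For time-independent obstacles we also identify the equilibrium, show that it satisfies $T_2$, and prove exponential convergence to it. No smallness or convexity is assumed.

There are three main difficulties. The first is that the stability estimate for the obstacle problem used in \cite{NP,DHP,ZQ} is in the uniform norm, while the products in \eqref{SPDE} need more than one derivative. We show that the \emph{expectation} of the renormalised nonlinearity is a bounded function for $t>0$. The proof is a sewing argument in time with conditional expectations, in the spirit of \cite{Le}. It allows us to use the $L^1$ contraction property of the reflection term.

The second difficulty is that an expectation cannot be localised by stopping times, and the Gr\"onwall bound on the linearised flow is not integrable. Moments of this flow were obtained in \cite{DHYZ} by restarting the equation. We use positivity instead. It bounds every response by the response to a constant force, which a Cameron--Martin shift controls.

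The third difficulty is that the reflection must balance a cubic term which it creates itself, so it might blow up. We prove that a nonnegative force of size $L^3$ produces a mean drift of size at most $L^{2.51}$ wherever the constraint is binding.

Section 2 contains the setting and the main results, which are proved in Sections 3 and 4. Some Gaussian computations are collected in the Appendix.

\section{Statement of the main results}

We write $|\cdot|_p$ for the norm of $L^p(\T)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. The norm of the Besov space $B^\sigma_{p,\infty}$ is $\|\cdot\|_{\sigma,p}$, and $\cC^\sigma$ is the closure of the smooth functions for $\|\cdot\|_\sigma:=\|\cdot\|_{\sigma,\infty}$. The symbols $\Delta_{\le N}$ and $\circ$ denote the Littlewood--Paley cut-off and the resonant product \cite{BCD}. Put $\cL=\partial_t-\Delta+1$ and $P_t=e^{t(\Delta-1)}$. We fix
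\[
\alpha=0.51,\qquad\beta=0.6,\qquad\gamma=1.1,\qquad\eta=5/6,
\]
and a sufficiently small $\kappa\in(0,0.01)$.

Let $\dot W$ be a white noise on $\mathbb R\times\T$ with respect to a filtration $\{\cF_t\}_{t\in\mathbb R}$. Let $\rho_\e$ be the spatial Fourier multiplier $\rho(\e\,\cdot)$, where $\rho:\mathbb R^3\to[0,1]$ is smooth, radial and compactly supported, with $\rho(0)=1$. For $\e\in(0,1]$ define stationary processes by
\begin{gather*}
\cL X=\rho_\e\dot W,\qquad a=\E X^2,\qquad X_2=X^2-a,\qquad X_3=X^3-3aX,\\
\cL V=X_2,\qquad\cL Y=X_3,\qquad b=\E[VX_2].
\end{gather*}
The index $\e$ is usually omitted. Fix any $\lambda\in\mathbb R$ and set $f_\e(u)=u^3-(3a-9b+\lambda)u$.

Let $\cK_{T,M}$ be the set of deterministic measurable functions $k$ with $|k(t,x)|\le Mt^{-\eta}$ on $(0,T]\times\T$. We write $k\in\cK$ if for every $T$ there is an $M$ with $k\in\cK_{T,M}$. For such $k$, let $u_\e^k$ be the mild solution of
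\begin{equation}\label{regularised}
\cL u+f_\e(u)=\rho_\e\dot W+k,\qquad u(0)=u_0.
\end{equation}
Our assumptions on the data are the following.
\begin{itemize}
\item[(I)] $u_0$ is $\cF_0$-measurable with values in $\cC^{-\alpha}$, and $\E\|u_0\|_{-\alpha}^p<\infty$ for all $p$.
\item[(H)] $y\in C_b^{1,2}(\mathbb R_+\times\T)$, and $\E u_0\ge y(0,\cdot)$ in the sense of distributions.
\end{itemize}
Under (I), $u_\e^k$ converges in probability in $C(\mathbb R_+;\cC^{-\alpha})$ to a process $u^k$, whose mean is a continuous function for $t>0$ (Lemma \ref{lem:limit}). We refer to $u^k$ as the case $\e=0$.

\begin{definition}\label{def}
A pair $(u,K)$ is a \emph{deterministic flat solution} of Eq.\,\eqref{SPDE} if
\begin{itemize}
\item[(i)] $K(\mathrm dt,\mathrm dx)=k(t,x)\dd t\dd x$ with $k\in\cK$ and $k\ge0$;
\item[(ii)] $u=u^k$;
\item[(iii)] \eqref{constraint} holds for all $t>0$ and $x\in\T$, and \eqref{flat} holds.
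\end{itemize}
Replacing $u^k$ by $u_\e^k$ gives the notion of a deterministic flat solution at level $\e$.
\end{definition}

We use the following known facts about the equation without reflection. Let $\bar u$ solve $\cL\bar u+f_\e(\bar u)=\rho_\e\dot W$ with $\bar u(-2)=0$, and put $\bar w=\bar u-X+Y$.

\begin{proposition}[\cite{CC,MWX,JP,MW}]\label{prop:known}
{\rm(i)} Let $I$ be a compact interval. The processes
\[
X,\quad X_2,\quad Y,\quad V,\quad XY,\quad|\nabla V|^2-b,\quad X\circ Y,\quad V\circ X_2-b,\quad Y\circ X_2-3bX
\]
converge as $\e\to0$, in every $L^p(\Omega)$, in $C(I;\cC^{\sigma-\kappa})$ with $\sigma=-\frac12,-1,\frac12,1,-\frac12,0,0,0,-\frac12$ respectively. So do $Y$ in $C^{1/8}(I;\cC^{1/4-\kappa})$ and $V$ in $C^{1/3}(I;L^\infty)$. If $R_I$ denotes $2$ plus the sum of all these norms, then every moment of $R_I$ is bounded uniformly in $\e$.

{\rm(ii)} For $t\ge0$, the process $\bar w$ converges in probability in $C([t-1,t];\cC^\beta)\cap C^{1/3}([t-1,t];L^\infty)$. Its norm there is at most $CR_{[t-2,t]}^C$, where $C$ does not depend on $t$ or $\e$.
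\end{proposition}

For the term $|\nabla V|^2-b$, see the appendix of \cite{JP}. The bound in (ii) is stated in \cite[Theorem 1.1]{MW} in norms that control $\|\bar w\|_{-3/5}$. The form above follows by restarting the local theory of \cite[Section 2]{MW}, whose estimates are polynomial in the data, on intervals of length $(CR^C)^{-1}$. This bounds $\cL\bar w$ in $\cC^{-1-\kappa}$, and the Schauder estimates apply.

Our main results are as follows.

\begin{theorem}\label{thm1}
Suppose that {\rm(I)} and {\rm(H)} hold. Then Eq.\,\eqref{SPDE} has a unique deterministic flat solution $(u,K)$ in the sense of Definition \ref{def}. The density of $K$ satisfies
\[
0\le k(t,x)\le C(1+t^{-5/6}),\qquad t>0,\ x\in\T,
\]
and $\partial_t\E u$ and $\nabla^2\E u$ belong to $L^p_{\rm loc}((0,\infty)\times\T)$ for all $p<\infty$.

For every $\e\in(0,1]$ there is also a unique deterministic flat solution $(u_\e,k_\e\dd t\dd x)$ at level $\e$. As $\e\to0$, for all $0<s<T$, we have $k_\e\to k$ in $L^1((0,T)\times\T)$ and $u_\e\to u$ in probability in $C([s,T];\cC^{-\alpha})$.
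\end{theorem}

Let $\mu$ be the $\Phi^4_3$ measure, that is, the unique invariant law of the equation with $k=0$ \cite{MW,HM,HS}. For $\ell\in L^\infty(\T)$ put
\[
\mu_\ell(\mathrm d\varphi)=\mathcal Z_\ell^{-1}e^{2\langle\ell,\varphi\rangle}\mu(\mathrm d\varphi).
\]
This is well defined by Lemma \ref{lem:LSI}. The mean of a law $\nu$ is denoted by $m_\nu$.

\begin{theorem}\label{thm2}
Suppose that {\rm(I)} and {\rm(H)} hold and that $y$ does not depend on time. Let $\nu_t$ be the law of $u(t)$.
\begin{itemize}
\item[(i)] Among the laws $\nu$ with $m_\nu\ge y$, the entropy $H(\nu|\mu)$ has a unique minimiser $\mu_*$. It equals $\mu_{k_*}$ for a bounded $k_*\ge0$ with $\langle k_*,m_{\mu_*}-y\rangle=0$.
\item[(ii)] There is $c>0$, depending only on $\lambda$, such that $\mu_*\in T_2(1/c)$ and
\[
\frac c2W_2(\nu_t,\mu_*)^2\le H(\nu_t|\mu_*)\le Ce^{-ct},\qquad t\ge2.
\]
The constant $C<\infty$ depends on $\lambda$, $y$ and the law of $u_0$.
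\end{itemize}
\end{theorem}

\begin{remark}
The constraint \eqref{constraint} is the linear mean reflection of \cite{DHP,ZQ}. Their general constraint involves a nonlinear function of the value $u(t,x)$, which does not exist here. Uniqueness is asserted within Definition \ref{def}: we do not give a meaning to \eqref{SPDE} for an arbitrary measure $K$.
\end{remark}

\section{Proof of Theorem \ref{thm1}}

We first study Eq.\,\eqref{regularised} with $\e>0$ and a given $k\in\cK_{T,M}$. No constant depends on $\e$. Unless stated otherwise, constants may depend on $T$ and $M$, and $R=R_{[-2,T]}+\|u_0\|_{-\alpha}$. We write
\[
A_1\lesssim A_2\ \text{ if }A_1\le CA_2,\qquad A_1\preceq A_2\ \text{ if }A_1\le CR^CA_2,
\]
with a deterministic $C$. The following standard estimates \cite{BCD} hold for $1\le p\le\infty$ and bounded $t$, uniformly over tori of side at least $1$:
\begin{equation}\label{standard}
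\begin{gathered}
\|Z\varphi\|_{-\alpha,p}\lesssim\|Z\|_{-\alpha}\|\varphi\|_{\beta,p},\qquad
\|B\cdot\nabla\varphi\|_{-\alpha,p}\lesssim\|B\|_{-\kappa}\|\varphi\|_{\gamma,p},\\
\|\varphi^2\|_\beta\lesssim|\varphi|_\infty\|\varphi\|_\beta,\qquad
|e^{t\Delta}Z|_p+t^{\gamma/2}\|e^{t\Delta}Z\|_{\gamma,p}\lesssim t^{-\alpha/2}\|Z\|_{-\alpha,p},\\
\|e^{t\Delta}\varphi\|_{\gamma,p}\lesssim t^{-\gamma/2}|\varphi|_p,\qquad
|(e^{t\Delta}-1)\varphi|_p\lesssim t^{\gamma/2}\|\varphi\|_{\gamma,p}.
\end{gathered}
\end{equation}
Moreover, for $S\ge1$ and $\sigma>0$,
\begin{equation}\label{scaling}
\|Z(\cdot/S)\|_{-\sigma}\lesssim S^\sigma\|Z\|_{-\sigma},\qquad
\|\varphi(\cdot/S)\|_\gamma\lesssim|\varphi|_\infty+S^{-\gamma}\|\varphi\|_\gamma.
\end{equation}

Write $\varphi_{r,r'}=\varphi(r')-\varphi(r)$. For an interval $I$ of length $h\le1$ and $p\in\{1,\infty\}$, define
\begin{align*}
[\varphi]_{I,p}&=\sup_{r\in I}|\varphi(r)|_p+\sup_{r<r'\text{ in }I}\Big(\frac h{r'-r}\Big)^{1/3}|\varphi_{r,r'}|_p,\\
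\ctl\varphi_{I,p}&=[\varphi]_{I,p}+\sup_{r<r'\text{ in }I}\Big(\frac h{r'-r}\Big)^{\gamma/2}|\varphi_{r,r'}+3\varphi(r)V_{r,r'}|_p.
\end{align*}
Note that $[\varphi\psi]_{I,p}\le[\varphi]_{I,\infty}[\psi]_{I,p}$.

\subsection{The equation with a given force}

For $u=X-Y+w$ we have
\begin{equation}\label{fprime}
f_\e'(u)=3(X_2+3b)+\Pi(w),\qquad\Pi(w)=-6XY+6Xw+3(w-Y)^2-\lambda.
\end{equation}
The difference $g=g^k=u_\e^k-\bar u$ solves
\[
\cL g+f_\e'(\bar u)g+3\bar ug^2+g^3=k.
\]
We remove $X_2$ by the exponential transform of Jagannath and Perkowski \cite{JP}. A frequency cut-off keeps all bounds polynomial in $R$. Choose $N$ with $2^N\preceq1$ so large that $U=V-\Delta_{\le N}V$ satisfies $|U|\le1$. Put $A=e^{-3U}$ and $g=Av$. Since $(\partial_t-\Delta)U=X_2-\Delta_{\le N}X_2-U$, we obtain
\begin{equation}\label{eqv}
(\partial_t-\Delta)v=B\cdot\nabla v+Z_1v+Z_2v^2-A^2v^3+A^{-1}k,
\end{equation}
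where $B=-6\nabla U$, $Z_2=-3A\bar u$ and
\[
Z_1=9(|\nabla U|^2-b)-3\Delta_{\le N}X_2-3U-1-\Pi(\bar w).
\]
By Proposition \ref{prop:known},
\[
e^{-3}\le A\le e^3,\qquad\|A^{\pm1}\|_\beta+\|B\|_{-\kappa}+\|Z_1\|_{-\alpha}+\|Z_2\|_{-\alpha}\preceq1.
\]
The process $v$ is not adapted, and we use it only for pathwise estimates. These are transferred back by the following implication, valid for any function $v$:
\begin{equation}\label{transfer}
|v(r)|_p\le S\ \text{ and }\ |v_{r,r'}|_p\le S\Big(\frac{r'-r}h\Big)^{\gamma/2}\text{ on }I
\quad\Longrightarrow\quad\ctl{Av}_{I,p}\preceq S.
\end{equation}
Indeed, $|U_{r,r'}|\preceq(r'-r)^{1/3}$, $|\Delta_{\le N}V_{r,r'}|\preceq r'-r$, $\gamma/2<2/3$, and
\[
(Av)_{r,r'}+3(Av)(r)V_{r,r'}=A(r')v_{r,r'}+(Av)(r)\big(e^{-3U_{r,r'}}-1+3U_{r,r'}+3\Delta_{\le N}V_{r,r'}\big).
\]

The next lemma is a bound of ``coming down from infinity'' type, as in \cite{MW,MoW}. What matters for us is its exact dependence on the force.

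\begin{lemma}\label{lem:apriori}
{\rm(i)} Let $L\ge2$, $t>2L^{-2}$, and $|k|\le L^3$ on $[t-2L^{-2},t]\times\T$. Then
\[
\ctl g_{[t-L^{-2},t],\infty}\preceq L.
\]
Here one may take $R=R_{[t-2,t]}$, and the constants do not depend on $t$, $k$ or $u_0$.

{\rm(ii)} Let $k\in\cK_{T,M}$, $0<t\le T$ and $0<h\le\min(1,t/2)$. Then
\[
|v(t)|_\infty+t^{\gamma/2}\|v(t)\|_\gamma+\ctl g_{[t-h,t],\infty}\preceq t^{-\alpha/2}.
\]
\end{lemma}

\begin{proof}
(i) Let $S\ge S_0:=C_0R^{C_0}L$, and suppose that $|v(t_0)|_\infty\le S$ at some $t_0\in[t-2L^{-2},t]$. As long as the original time does not exceed $t$, the function $\tilde v(s,x)=S^{-1}v(t_0+S^{-2}s,x/S)$ solves
\[
(\partial_s-\Delta)\tilde v=-\tilde A^2\tilde v^3+\mathcal D,\qquad
\mathcal D=\tilde B\cdot\nabla\tilde v+\tilde Z_1\tilde v+\tilde Z_2\tilde v^2+\tilde k.
\]
The rescaled coefficients $\tilde B,\tilde Z_1,\tilde Z_2,\tilde k$ carry the factors $S^{-1},S^{-2},S^{-1},S^{-3}$. Given $\delta\in(0,1)$, by \eqref{scaling} we can choose $C_0$ so that $\|\tilde B\|_{-\kappa}$, $\|\tilde Z_i\|_{-\alpha}$ and $|\tilde k|_\infty$ are at most $\delta$.

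We have $\alpha+\gamma<2$. Hence, by \eqref{standard}, the Duhamel map is a contraction on a fixed ball for the norm $\sup_{s\le s_0}(|\tilde v(s)|_\infty+s^{\gamma/2}\|\tilde v(s)\|_\gamma)$, where $s_0>0$ does not depend on $\delta$. Thus
\begin{equation}\label{step}
|\tilde v(s)|_\infty+s^{\gamma/2}\|\tilde v(s)\|_\gamma\lesssim1\ \text{ on }(0,s_0],\qquad
|\tilde v_{s,s'}|_\infty\lesssim(s'-s)^{\gamma/2}\ \text{ on }[s_0/2,s_0].
\end{equation}
Also $\psi(s)=\int_0^se^{(s-r)\Delta}\mathcal D(r)\dd r$ satisfies $|\psi|\le C\delta$. The function $\varphi=\tilde v-\psi$ solves $(\partial_s-\Delta)\varphi=-\tilde A^2(\varphi+\psi)^3$. For this equation, $C\delta+(1+2e^{-6}s)^{-1/2}$ is a supersolution and its negative is a subsolution. For $\delta$ small we get
\[
|\tilde v(s_0)|_\infty\le q:=2C\delta+(1+2e^{-6}s_0)^{-1/2}<1.
\]

So a bound $S\ge S_0$ improves to $qS$ in time $s_0S^{-2}$. Start at time $t-2L^{-2}$ with $S=q^{-n}S_0$ and $n$ large. The bound $S_0$ is reached within time $s_0S_0^{-2}/(1-q^2)$, which is at most $L^{-2}/2$ if $C_0$ is large. From then on, repeating the step with $S=S_0$ gives $|v|_\infty\le CS_0$. Apply \eqref{step} with $S=CS_0$ from all these later times. On $[t-L^{-2},t]$ this yields
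\begin{equation}\label{interior}
|v|_\infty\lesssim S_0,\qquad\|v\|_\gamma\lesssim S_0^{1+\gamma},\qquad|v_{r,r'}|_\infty\lesssim S_0^{1+\gamma}(r'-r)^{\gamma/2}.
\end{equation}
Since $S_0\preceq L$, the claim follows from \eqref{transfer}.

(ii) We have $\|v(0)\|_{-\alpha}\preceq1$. Put
\[
\mathcal N_t(v)=\sup_{s\le t}s^{\alpha/2}\big(|v(s)|_\infty+s^{\gamma/2}\|v(s)\|_\gamma\big).
\]
The exponents $(\alpha+\gamma)/2$, $\alpha+\beta/2$ and $3\alpha/2$ are all smaller than $\eta$. By \eqref{standard} and interpolation, the right side of \eqref{eqv} at time $s\le t$ therefore has $\cC^{-\alpha}$ norm $\preceq s^{-\eta}(1+\mathcal N_t(v))^3$. Its Duhamel integral has $\mathcal N_t$ norm $\preceq t^{1-\eta}(1+\mathcal N_t(v))^3$, and the analogous estimate holds for differences. A contraction argument gives $\mathcal N_{t_*}(v)\preceq1$ for some $t_*>0$ with $t_*^{-1}\preceq1$.

For $t/2\le r<r'\le t\le t_*$, Duhamel's formula then gives
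\[
|v_{r,r'}|_\infty\preceq(r'-r)^{\gamma/2}t^{-(\alpha+\gamma)/2}+(r'-r)^{1-\alpha/2}t^{-\eta}\lesssim t^{-\alpha/2}\Big(\frac{r'-r}t\Big)^{\gamma/2}.
\]
On $[t_*/2,T]$ we use \eqref{interior} with $L=Ct_*^{-1/2}\preceq1$. Now apply \eqref{transfer}.
\end{proof}

\begin{lemma}\label{lem:limit}
On sets where $R$ and $M$ are bounded, $v$ is a Lipschitz function, for the norm $\mathcal N_T(v)+\sup_{t\le T}\|v(t)\|_{-\alpha}$, of the following data: the coefficients $A^{\pm1},B,Z_1,Z_2$ in the norms above, $v(0)\in\cC^{-\alpha}$, and $k$ in the norm $\sup_tt^\eta\|k(t)\|_{-\alpha}$.

Consequently, for $k\in\cK$, $u_\e^k$ converges in probability in $C([0,T];\cC^{-\alpha})$. Also $g$ converges locally uniformly on $(0,T]\times\T$, in every $L^p(\Omega)$, and $\E u_\e^k=\E g$.
\end{lemma}

\begin{proof}
Consider two sets of data at distance $\delta$, and let $d(t)$ be the $\mathcal N_t$ norm of the difference of the solutions. By Lemma \ref{lem:apriori}(ii) and \eqref{standard},
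\[
d(t)\le C\delta+C\sup_{r\le t}\int_0^r\Big(\frac r{r-s}\Big)^{(\alpha+\gamma)/2}s^{-\eta}d(s)\dd s.
\]
The integral of the kernel over $[(r-h)^+,r]$ tends to $0$ with $h$, uniformly in $r\le T$. Iterating over short intervals gives $d(T)\le C\delta$. Duhamel's formula then gives the bound in $\cC^{-\alpha}$.

To compare two values of $\e$, use the same $N$ for both and apply Proposition \ref{prop:known}. Uniform integrability follows from Lemma \ref{lem:apriori}. Finally, $\bar u$ is an odd functional of $\dot W$, so
\begin{equation}\label{odd}
\E\bar u=\E f_\e(\bar u)=0.\qedhere
\end{equation}
\end{proof}

\subsection{The linearised flow}

Let $J(t,s)$ be the propagator of $\cL j+f_\e'(u_\e^k)j=0$. For fixed $\e>0$ the potential is bounded below. Thus $J$ preserves positivity, and the derivative of $u_\e^k(t)$ with respect to $k$ in a direction $\ell$ is $\int_0^tJ(t,s)\ell(s)\dd s$. In particular $u_\e^k$ is nondecreasing in $k$. Put
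\[
j_1(t)=\int_0^tJ(t,s)1\dd s,\qquad\Psi=\int_0^T|j_1(t)|_1\dd t.
\]

\begin{lemma}\label{lem:linear}
Let $k\in\cK_{T,M}$, $0<s<t\le T$ and $h=\min(1,(t-s)/2)$. Then for bounded $\varphi$,
\[
\ctl{J(\cdot,s)\varphi}_{[t-h,t],1}\preceq(1+\Psi)|\varphi|_1.
\]
Moreover, $\E[R^n\Psi]\le C_n$ for every $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: short times.} The function $\zeta=A^{-1}j$ solves
\[
(\partial_t-\Delta)\zeta=B\cdot\nabla\zeta+Q\zeta,\qquad Q=Z_1+2Z_2v-3A^2v^2.
\]
Rescale an interval $[r_0,r_0+d]$ with $d\le\min(1,r_0)$ parabolically to $[0,1]$. The coefficients become $\sqrt d\,B(\sqrt d\,\cdot)$ and $d\,Q(\sqrt d\,\cdot)$. By Lemma \ref{lem:apriori}(ii) and \eqref{scaling}, $\|v(r,\sqrt d\,\cdot)\|_\gamma\preceq d^{-\alpha/2}$ on this interval. So the norms of the new coefficients in $\cC^{-\kappa}$ and $\cC^{-\alpha}$ are $\preceq d^{1-\alpha}$.

Choose $\tau\le1$ with $\tau^{-1}\preceq1$ such that these norms are small for $d\le\tau$. For $d\le\min(r_0,\tau)$ and all $p$, Duhamel's formula and \eqref{standard} give
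\begin{gather}
|\zeta(r_0+d)-e^{d\Delta}\zeta(r_0)|_p\preceq d^{1-\alpha}|\zeta(r_0)|_p,\label{lin1}\\
\|\zeta(r_0+d)\|_{\gamma,p}+\sup_{r_0+d/2\le r<r'\le r_0+d}\frac{|\zeta_{r,r'}|_p}{(r'-r)^{\gamma/2}}\lesssim d^{-\gamma/2}|\zeta(r_0)|_p.\label{lin2}
\end{gather}

Now let $0<r<r'\le r+\tau$, and cut $[r,r']$ at the points $2r,4r,\dots$. The lengths $d_i$ of the pieces satisfy $\sum_id_i^{1-\alpha}\lesssim\tau^{1-\alpha}$. After decreasing $\tau$, still with $\tau^{-1}\preceq1$, we can compose the estimates \eqref{lin1} to get $|\zeta(r')-e^{(r'-r)\Delta}\zeta(r)|_p\le\frac12|\zeta(r)|_p$. Hence
\begin{equation}\label{lin3}
\|J(r',r)\|_{L^p\to L^p}\le2e^6,\qquad J(r',r)1\ge\tfrac12e^{-6}\qquad(0\le r'-r\le\tau).
\end{equation}
For the second inequality, take $\zeta(r)=1$ and use positivity.

Suppose $s+\tau\le T$. Apply \eqref{lin3} on the first quarter of $[s,s+\tau]$, and \eqref{lin2} with $p=1,\frac32,3$ on the other three quarters. Since $\gamma>1$, the space $B^\gamma_{p,\infty}$ embeds in $L^{p'}$ for $1/p'=1/p-1/3$. We obtain
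\begin{equation}\label{lin4}
|J(s+\tau,s)\varphi|_\infty\preceq|\varphi|_1.
\end{equation}

\emph{Step 2: comparison with $j_1$.} By \eqref{lin3}, $j_1(s+\tau)\ge\frac12e^{-6}\tau$. With \eqref{lin4} this gives the pointwise bound $|J(s+\tau,s)\varphi|\preceq|\varphi|_1\,j_1(s+\tau)$. Since $J(r,s+\tau)j_1(s+\tau)\le j_1(r)$, positivity yields
\[
|J(r,s)\varphi|\preceq|\varphi|_1\,j_1(r),\qquad r\ge s+\tau.
\]
For $r\ge s+2\tau$, \eqref{lin3} bounds $|J(r,s)\varphi|_1$ by a constant times its average over $[r-\tau,r]$. For $r\le s+2\tau$ we use \eqref{lin3} directly. Thus
\begin{equation}\label{lin5}
\sup_{s\le r\le T}|J(r,s)\varphi|_1\preceq(1+\Psi)|\varphi|_1.
\end{equation}
Put $d=\min(h/2,\tau)$, so that $h/d\preceq1$, and let $r<r'$ lie in $[t-h,t]$. If $r'-r\le d/2$, apply \eqref{lin2} on $[r'-d,r']$ and then \eqref{lin5}. Otherwise use \eqref{lin5} alone. In both cases $\zeta=A^{-1}J(\cdot,s)\varphi$ satisfies
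\[
|\zeta_{r,r'}|_1\preceq(1+\Psi)|\varphi|_1\big((r'-r)/h\big)^{\gamma/2}.
\]
The first claim follows from \eqref{transfer}.

\emph{Step 3: the weighted moment.} Let $\mathbf e$ be the indicator of $[0,T]\times\T$. A superscript $\theta\in[0,1]$ means that $\dot W$ is replaced by $\dot W+\theta\mathbf e$. This shift leaves $u_0$ unchanged and turns $u_\e^k$ into $u_\e^{k+\theta}$. Therefore $\Psi^\theta=\partial_\theta\int_0^T\!\int_\T u_\e^{k+\theta}\ge0$, and by Lemma \ref{lem:apriori}(ii),
\[
\int_0^1\Psi^\theta\dd\theta=\int_0^T\!\!\int_\T(g^{k+1}-g^k)\preceq1.
\]
The Cameron--Martin formula, averaged over $\theta$, gives
\[
\E[R^n\Psi]=\E\int_0^1(R^\theta)^n\Psi^\theta e^{-\theta\dot W(\mathbf e)-\theta^2T/2}\dd\theta
\le C\,\E\Big[R^Ce^{|\dot W(\mathbf e)|}\sup_\theta(R^\theta)^n\Big].
\]
The processes in Proposition \ref{prop:known}(i) are polynomials in $\theta$ of degree at most $5$. By Lagrange interpolation, $\sup_\theta R^\theta$ is bounded by a constant times the sum of the values of $R^\theta$ at six fixed points. Each of these has all moments bounded, again by the Cameron--Martin formula. H\"older's inequality finishes the proof.
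\end{proof}

\subsection{The mean of the nonlinearity}

\begin{lemma}\label{lem:sewing}
Let $I=[t-h,t]$ with $h\le1$, let $p\in\{1,\infty\}$, and let $\varphi$ be adapted on $I$. Then
\begin{align*}
|\E[(X\varphi)(t)]|_p+|\E[(XY\varphi)(t)]|_p&\lesssim h^{-\alpha/2}\,\E\big[R_I^C[\varphi]_{I,p}\big],\\
|\E[((X_2+3b)\varphi)(t)]|_p&\lesssim h^{-\alpha}\,\E\big[R_I^C\ctl\varphi_{I,p}\big].
\end{align*}
\end{lemma}

\begin{proof}
Write $\E_s=\E[\,\cdot\,|\cF_s]$ and $\Xi_s=V_{s,t}X_2(t)-b$. For $s=t-\tau\in I$ and $R=R_I$, Lemma \ref{lem:gauss} in the Appendix gives
\begin{equation}\label{cond}
\begin{gathered}
|\E_sX(t)|_\infty+|\E_s(XY)(t)|_\infty\preceq\tau^{-\alpha/2},\\
|\E_sX_2(t)|_\infty\preceq\tau^{-\alpha},\qquad|\E_s\Xi_s|_\infty\preceq\tau^{1-2\alpha}.
\end{gathered}
\end{equation}
Let $\Gamma_s=\varphi(s)(X_2(t)-3\Xi_s)$. For fixed $\e$, $\E\Gamma_s\to\E[((X_2+3b)\varphi)(t)]$ as $s\uparrow t$. For $s<s'$ we have the identity
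\[
\Gamma_{s'}-\Gamma_s=\big(\varphi_{s,s'}+3\varphi(s)V_{s,s'}\big)X_2(t)-3\varphi_{s,s'}\Xi_{s'}.
\]
The factors in front of $X_2(t)$ and $\Xi_{s'}$ are $\cF_{s'}$-measurable. Take $s_n=t-2^{-n}h$ and condition on $\cF_{s_n}$. By \eqref{cond},
\[
|\E[\Gamma_{s_n}-\Gamma_{s_{n-1}}]|_p\lesssim\Big(2^{-n\gamma/2}(2^{-n}h)^{-\alpha}+2^{-n/3}(2^{-n}h)^{1-2\alpha}\Big)\E\big[R_I^C\ctl\varphi_{I,p}\big].
\]
The series converges geometrically, because $\gamma/2>\alpha$ and $1/3>2\alpha-1$. The term $\E\Gamma_{s_0}$ is bounded directly by \eqref{cond}. This proves the second estimate. For the first, use $\Gamma_s=\varphi(s)X(t)$ and $\Gamma_s=\varphi(s)(XY)(t)$, and note that $1/3>\alpha/2$.
\end{proof}

Put $m_\e^k=\E u_\e^k$ and $F_\e^k=\E f_\e(u_\e^k)$. Then, in the mild sense,
\begin{equation}\label{meaneq}
\cL m_\e^k=k-F_\e^k,\qquad m_\e^k(0)=\E u_0.
\end{equation}

\begin{proposition}\label{prop:F}
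For $k\in\cK$, the function $F_\e^k$ converges pointwise on $(0,\infty)\times\T$ to a function $F_0^k$. Eq.\,\eqref{meaneq} and the following bounds hold for all $\e\in[0,1]$, with constants independent of $\e$.
\begin{itemize}
\item[(i)] If $k\in\cK_{T,M}$, then $|F_\e^k(t)|_\infty\le Ct^{-3\alpha/2}$ on $(0,T]$.
\item[(ii)] If $k,k'\in\cK_{T,M}$, then for $0<t\le T$,
\begin{align*}
|F_\e^k(t)-F_\e^{k'}(t)|_1&\le C\int_0^t(t-s)^{-\alpha}|k(s)-k'(s)|_1\dd s,\\
\E\sup_{t\le r\le T}\|u_\e^k(r)-u_\e^{k'}(r)\|_{-\alpha}&\le C_t\,\|k-k'\|_{L^1((0,T)\times\T)}^{1/6}.
\end{align*}
\item[(iii)] Let $L\ge2$ and $t\ge t_1>2L^{-2}$. If $k\in\cK$ is nonnegative and $k\le L^3$ on $[t-2L^{-2},t]\times\T$, then
\[
F_\e^k(t,x)\le CL^{2+\alpha}\big(1+m_\e^k(t,x)^+\big)^{1/2},
\]
where $C$ depends on $t_1$, but not on $t$, $k$ or $L$.
\end{itemize}
\end{proposition}

\begin{proof}
Let first $\e>0$. By \eqref{fprime} and \eqref{odd},
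\begin{equation}\label{expansion}
\begin{split}
F_\e^k={}&3\E[(X_2+3b)g]-6\E[XYg]+3\E[X(2\bar wg+g^2)]\\
&+\E\big[(3(\bar w-Y)^2-\lambda)g+3(\bar w-Y)g^2\big]+\E g^3.
\end{split}
\end{equation}
Part (i) follows from Lemmas \ref{lem:sewing} and \ref{lem:apriori}(ii) with $h=\min(1,t/2)$.

For (iii), use Lemmas \ref{lem:sewing} and \ref{lem:apriori}(i) with $h=L^{-2}$. The law of $R_{[t-2,t]}$ does not depend on $t$. So all terms in \eqref{expansion} but the last are $\lesssim L^{1+2\alpha}+L^{2+\alpha}\lesssim L^{2+\alpha}$. Since $k\ge0$, we have $g\ge g^0$, where $g^0$ corresponds to the zero force. Also $\E|g^0(t,x)|\le C_{t_1}$ by Lemma \ref{lem:apriori}(i). Hence $\E g^+=m_\e^k+\E g^-\le m_\e^k+C_{t_1}$, and
\[
\E g^3\le(\E g^+)^{1/2}(\E|g|^5)^{1/2}\lesssim L^{5/2}\big(1+(m_\e^k)^+\big)^{1/2}.
\]

For (ii), let $u^\theta$ and $J^\theta$ correspond to the force $\theta k+(1-\theta)k'$. Then
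\[
F_\e^k(t)-F_\e^{k'}(t)=\int_0^1\!\!\int_0^t\E\big[f_\e'(u^\theta(t))\,J^\theta(t,s)(k-k')(s)\big]\dd s\dd\theta.
\]
Fix $\theta$ and $s$. The process $j=J^\theta(\cdot,s)(k-k')(s)$ is adapted. Let $h=\min(1,(t-s)/2)$ and $I=[t-h,t]$. Expand $f_\e'(u^\theta)$ by \eqref{fprime}, where now $[w]_{I,\infty}\preceq t^{-\alpha/2}$. Apply Lemma \ref{lem:sewing} with $p=1$ to $j$ and $wj$, and use Lemma \ref{lem:linear}. This gives
\[
|\E[f_\e'(u^\theta(t))j(t)]|_1\lesssim\big(h^{-\alpha}+h^{-\alpha/2}t^{-\alpha/2}+t^{-\alpha}\big)\,\E[R^C(1+\Psi)]\,|(k-k')(s)|_1,
\]
and the first bound follows. Next, \eqref{lin5} gives $\E\sup_{r\le T}|u_\e^k(r)-u_\e^{k'}(r)|_1\lesssim\|k-k'\|_{L^1}$. The second bound follows from this, Lemma \ref{lem:apriori}(ii), and $\|\varphi\|_{-\alpha}\lesssim|\varphi|_6\le|\varphi|_1^{1/6}|\varphi|_\infty^{5/6}$.

Finally let $\e\to0$. The last two terms in \eqref{expansion} converge by Lemma \ref{lem:limit}. Each of the first three is a limit $\lim_n\E\Gamma_{s_n}$ as in the proof of Lemma \ref{lem:sewing}, and that limit is uniform in $\e$. For fixed $n$, the quantity $\E\Gamma_{s_n}=\E\,\E_{s_n}\Gamma_{s_n}$ converges as $\e\to0$, by Lemmas \ref{lem:limit} and \ref{lem:gauss}. Thus $F_\e^k$ converges pointwise. All the assertions pass to the limit by dominated convergence and Fatou's lemma.
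\end{proof}

\subsection{The obstacle problem}

We need a deterministic obstacle problem in which the reaction is capped. The penalisation in the proof goes back to Lewy and Stampacchia \cite{LS}, and the $L^1$ estimate to Brezis and Strauss \cite{BS}.

\begin{lemma}\label{lem:obstacle}
Let $\Lambda,q\in\cK$ with $\Lambda\ge0$, and let $z_0\in\cC^{-\alpha}$. There is a unique $k$ with $0\le k\le\Lambda$ such that the solution of $\cL z=k-q$, $z(0)=z_0$, satisfies
\begin{equation}\label{graph}
k=0\ \text{ a.e. on }\{z>0\},\qquad k=\Lambda\ \text{ a.e. on }\{z<0\}.
\end{equation}
If $k'$ corresponds to $(\Lambda,q',z_0)$, then
\begin{equation}\label{L1}
\int_0^t|k-k'|_1\dd s\le\int_0^t|q-q'|_1\dd s.
\end{equation}
If $z_0\ge0$ and $q\le\Lambda$ a.e. on $\{z<0\}$, then $z\ge0$.
\end{lemma}

\begin{proof}
Solve the Lipschitz equation $\cL z_n=k_n-q$ with $k_n=\Lambda\min(1,(1-nz_n)^+)$. The functions $z_n-P_tz_0$ are precompact in $C([0,T]\times\T)$, and the functions $t^\eta k_n$ are bounded. A weak-$*$ limit along a subsequence satisfies \eqref{graph}.

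The difference $d=z-z'$ is continuous and vanishes at $t=0$. Its derivatives $\partial_td$ and $\nabla^2d$ are locally in $L^p$ for $t>0$, so they vanish a.e. on $\{d=0\}$. On that set, $k-k'=q-q'$ a.e. On $\{d\ne0\}$, \eqref{graph} gives $\operatorname{sgn}(d)(k-k')=-|k-k'|$. By Kato's inequality, with all integrals over $(0,t)\times\T$,
\[
0\le\int\operatorname{sgn}(d)\,\cL d\le\int_{\{d\ne0\}}\big(|q-q'|-|k-k'|\big).
\]
This proves \eqref{L1}, and with it uniqueness.

If $z_0\ge0$, then $z^-\to0$ uniformly as $t\to0$. Kato's inequality gives $|z^-(t)|_1\le\int_{\{z<0\}}(q-\Lambda)\le0$.
\end{proof}

We can now prove the first main result.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\e\in[0,1]$, and let $\Lambda\in\cK$ be nonnegative. For $0\le k\le\Lambda$, let $\mathcal T_\e k$ be the reaction given by Lemma \ref{lem:obstacle} with $q=F_\e^k+\cL y$ and $z_0=\E u_0-y(0)$. Put $n_t(k)=\int_0^t|k|_1\dd s$. By \eqref{L1}, Proposition \ref{prop:F}(ii) and Fubini's theorem,
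\[
n_t(\mathcal T_\e k-\mathcal T_\e k')\le C\int_0^t(t-s)^{-\alpha}n_s(k-k')\dd s,\qquad t\le T.
\]
For $\omega$ large, $\mathcal T_\e$ is therefore a $\frac12$-contraction of the complete set $\{0\le k\le\Lambda\}$ for the norm $\sup_{t\le T}e^{-\omega t}n_t(\cdot)$, uniformly in $\e$. The fixed points for different $T$ are consistent. They define a function $k_\e$ on $(0,\infty)\times\T$. By \eqref{meaneq}, the corresponding $z$ is $m_\e^{k_\e}-y$.

\emph{Uniqueness.} The densities of two flat solutions are both fixed points of $\mathcal T_\e$, for any cap $\Lambda$ that dominates them. So they agree.

\emph{Existence.} We choose the cap so that $z\ge0$. Let $C_1$ be the constant in Proposition \ref{prop:F}(i) for $T=M=1$. Since $3\alpha/2<\eta$, there is $t_1\in(0,1]$ with
\[
C_1t^{-3\alpha/2}+\sup|\cL y|\le t^{-\eta},\qquad0<t\le t_1.
\]
Let $C_2$ be the constant in Proposition \ref{prop:F}(iii) for this $t_1$. Since $2+\alpha<3$, there is $L\ge2$ with
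\[
4L^{-2}<t_1,\qquad(t_1/2)^{-\eta}\le L^3,\qquad C_2L^{2+\alpha}(1+\sup|y|)^{1/2}+\sup|\cL y|\le L^3.
\]
Set $\Lambda(t)=t^{-\eta}$ for $t\le t_1$ and $\Lambda(t)=L^3$ for $t>t_1$.

The value $F_\e^k(t)$ depends only on the values of $k$ before time $t$. Hence the fixed point satisfies $q\le\Lambda$ everywhere on $(0,t_1]\times\T$. For $t>t_1$, Proposition \ref{prop:F}(iii) gives $q\le\Lambda$ wherever $m_\e^{k_\e}<y$. By Lemma \ref{lem:obstacle}, $m_\e^{k_\e}\ge y$, and \eqref{graph} gives \eqref{flat}. The bound on the density is $k_\e\le\Lambda$. The regularity of the mean follows from \eqref{meaneq}, Proposition \ref{prop:F}(i) and parabolic $L^p$ estimates.

\emph{Convergence.} Write $k=k_0$. The uniform contraction property and \eqref{L1} give
\[
n_T(k_\e-k)\lesssim n_T(\mathcal T_\e k-\mathcal T_0k)\le n_T(F_\e^k-F_0^k).
\]
The right side tends to $0$ by dominated convergence. Then $u_\e^{k_\e}-u_\e^k\to0$ by Proposition \ref{prop:F}(ii), and $u_\e^k\to u^k$ by Lemma \ref{lem:limit}.
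\end{proof}

\section{Proof of Theorem \ref{thm2}}

We compare $\nu_t$ at each time with the Gibbs measure in the external field $k(t)$. This idea was used by Eberle, Niethammer and Schlichting \cite{ENS} for a Fokker--Planck equation on the line with a prescribed mean. Two known results enter.

\begin{itemize}
\item[(a)] Let $\mu^n$ be the lattice $\Phi^4_3$ Gibbs measures on $\T$, with the mass counterterm that corresponds to $\lambda$, embedded in $\cC^{-\alpha}$ by trigonometric interpolation. Then $\mu^n\to\mu$ weakly. The lattice Langevin dynamics, driven by discretisations of $\dot W$, converge in probability to the $\Phi^4_3$ dynamics whenever their initial data converge. See \cite{HMat,ZZ,GH} and \cite[Section 6]{CGW}.
\item[(b)] There is $c=c(\lambda)>0$ such that $\operatorname{Ent}_{\mu^n}(G^2)\le\frac2c\int|\nabla G|_2^2\dd\mu^n$ for all $n$ and all smooth $G$. This is the theorem of Bauerschmidt and Dagallier \cite[Theorem 1.1]{BD} in finite volume.
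\end{itemize}

The inequality in (b) holds with the same $c$ in any external field. Indeed, it is deduced in \cite[Propositions 2.3--2.5]{BD} from a lower bound, uniform in the argument, on the Hessian of the renormalised potential. Adding a linear term to the bare potential only translates the renormalised potential and adds an affine function to it.

For a smooth function $\ell$ on $\T$, let $\mathcal P_t^\ell$ be the Markov semigroup of the solution with the time-independent force $\ell$.

\begin{lemma}\label{lem:LSI}
The random variable $\langle\ell,\varphi\rangle$ extends under $\mu$ to all $\ell\in L^2$, and $\log\mathcal Z_\ell\le2|\ell|_2^2/c$. For $\ell\in L^\infty$ we have $\mu_\ell\in T_2(1/c)$. For smooth $\ell$ and every $\nu$,
\[
H(\nu\mathcal P_t^\ell|\mu_\ell)\le e^{-ct}H(\nu|\mu_\ell).
\]
\end{lemma}

\begin{proof}
On the lattice, the three statements follow from (b), by Herbst's argument, by \cite{OV}, and by differentiating the entropy. Let $\ell$ be smooth. The exponential moment bound passes to the limit. It gives the extension to $L^2$, and it shows that the tilted lattice measures $\mu_\ell^n$ converge weakly to $\mu_\ell$.

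The convergence of the dynamics in (a) persists with the force $\ell$. Indeed, this force is a Cameron--Martin shift of the noise, both on the lattice and, by Lemma \ref{lem:limit}, in the limit.

Let $\nu=G\mu_\ell$, where $G$ is continuous and bounded above and away from $0$. The normalised measures $G\mu_\ell^n$ converge to $\nu$, and their relative entropies converge. The relative entropy and $W_2$ are jointly lower semicontinuous for weak convergence on $\cC^{-\alpha}$. So both inequalities hold for $\nu$. Every $\nu$ of finite entropy is a limit of such measures in total variation, with convergence of the entropies. This gives the general case. The same argument extends $T_2$ to bounded $\ell$, approximated in $L^2$ by smooth functions.
\end{proof}

The next lemma shows that the entropy becomes finite, whatever the initial law. The interpolation between two solutions is taken from Hairer and Mattingly \cite{HM}. An entropy bound of this kind for the lattice dynamics without reflection appears in \cite{Erg}.

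\begin{lemma}\label{lem:entropy}
Under {\rm(I)} and {\rm(H)}, $H(\nu_2|\mu)<\infty$.
\end{lemma}

\begin{proof}
Let $k$ be the reflection density, let $\e>0$, and write $u=u_\e^k$. Enlarging the probability space, let $u'$ solve \eqref{regularised} with zero force and an $\cF_0$-measurable initial value $u_0'$ of law $\mu$. Put
\[
R(t)=R_{[-2,t]}+\|u_0\|_{-\alpha}+\|u_0'\|_{-\alpha},\qquad R=R(2).
\]
The process $R(t)$ is adapted and nondecreasing, and all moments of $R$ are bounded uniformly in $\e$. By Lemma \ref{lem:apriori}, $|u(1)-u'(1)|_\infty\preceq1$.

For $\theta\in[0,1]$, let $u^\theta$ solve the equation with force $k$ on $[1,2]$, starting from $(1-\theta)u'(1)+\theta u(1)$. Let $J^\theta$ be its linearised flow. Apply \eqref{lin3} with initial time $1$ and final time $t$. It provides a deterministic $C_3\ge1$ such that
\begin{equation}\label{causal}
\|J^\theta(t,s)\|_{L^\infty\to L^\infty}\le2e^6\quad\text{if }1\le s\le t\le2\text{ and }t-s\le\big(C_3R(t)^{C_3}\big)^{-1}.
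\end{equation}

Let $\chi(t)=\min\big(1,\int_1^tC_3(2R(r))^{C_3}\dd r\big)$, and let $\sigma\le2$ be the time at which $\chi$ reaches $1$. For each $i$, the set $\{t\in[1,\sigma]:2^i\le R(t)<2^{i+1}\}$ is an interval of length at most $(C_32^{(i+1)C_3})^{-1}$. So \eqref{causal} applies on it. At most $1+\log_2R$ of these intervals are nonempty. Hence $\|J^\theta(t,1)\|_{L^\infty\to L^\infty}\preceq1$ for all $t\le\sigma$ and all $\theta$.

The process $t\mapsto u^{\chi(t)}(t)$ goes from $u'(1)$ to $u(2)$. It solves the equation with the adapted force
\[
\hat k(t)=k(t)+\chi'(t)J^{\chi(t)}(t,1)\big(u(1)-u'(1)\big),\qquad|\hat k(t)|_\infty\preceq1.
\]
Set $\hat k=0$ on $[0,1)$, and let $\tilde u$ be the solution with initial value $u_0'$ and force $\rho_\e\hat k$. This is the unforced solution driven by $\dot W+\hat k$. By Girsanov's theorem,
\[
H\big(\operatorname{Law}\tilde u(2)\,\big|\operatorname{Law}u'(2)\big)\le\frac12\E\int_1^2|\hat k(t)|_2^2\dd t\le C.
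\]
We have $\|\rho_\e\hat k-\hat k\|_{-\alpha}\preceq\e^\alpha$. So the pathwise estimate of Lemma \ref{lem:limit} shows that $\tilde u(2)-u(2)\to0$ in probability as $\e\to0$. The two laws above therefore converge to $\nu_2$ and $\mu$. Lower semicontinuity of the entropy concludes the proof.
\end{proof}

We now prove the second main result.

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $\Theta(\ell)=2\langle\ell,y\rangle-\log\mathcal Z_\ell$. Let $\ell$ be bounded. By Lemma \ref{lem:LSI} and the entropy inequality, $H(\nu|\mu)$ and $H(\nu|\mu_\ell)$ are finite together. In that case $m_\nu\in L^2$ and
\begin{equation}\label{duality}
H(\nu|\mu)=H(\nu|\mu_\ell)+2\langle\ell,m_\nu-y\rangle+\Theta(\ell).
\end{equation}
By Theorem \ref{thm1}, there is $M$ with $0\le k\le M$ for $t\ge2$. The functional $\Theta$ is concave and continuous on $L^2$. So it attains its maximum over $\{0\le\ell\le M\}$ at some $k_*$. Set
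\[
\mu_*=\mu_{k_*},\qquad m=\E u,\qquad D(t)=H(\nu_t|\mu)-\Theta(k_*).
\]
By Lemma \ref{lem:entropy}, $D(2)<\infty$.

Fix $T>2$. Choose forces $k_n$ equal to $k$ on $(0,2]$. On $(2,T]$, let them be piecewise constant in time, smooth in space and $[0,M]$-valued, with $k_n\to k$ in $L^2$. Let $\nu_t^n$, $m_n$ and $D_n$ correspond to $u^{k_n}$. On an interval where $k_n=\ell$, \eqref{duality} gives
\[
e^{ct}\big(D_n(t)-2\langle\ell,m_n(t)-y\rangle\big)=e^{ct}H(\nu_t^n|\mu_\ell)+e^{ct}\big(\Theta(\ell)-\Theta(k_*)\big).
\]
Both terms on the right are nonincreasing, by Lemma \ref{lem:LSI} and by the choice of $k_*$. Summing over the intervals, we obtain
\begin{equation}\label{dissipation}
e^{cT}D_n(T)\le e^{2c}D(2)+2\int_2^Te^{ct}\big\langle k_n,\partial_tm_n+c(m_n-y)\big\rangle\dd t.
\end{equation}

By Proposition \ref{prop:F}(i) and (ii), $F_0^{k_n}\to F_0^k$ in $L^2((2,T)\times\T)$, and $\nu_T^n\to\nu_T$ weakly. By \eqref{meaneq} and $L^2$ regularity for the heat equation, $m_n\to m$ and $\partial_tm_n\to\partial_tm$ in $L^2((2,T)\times\T)$. The function $k$ vanishes a.e. outside $\{m=y\}$. On that set, $\partial_tm=\partial_t(m-y)=0$ a.e. Hence the integral in \eqref{dissipation} tends to $0$. Lower semicontinuity and \eqref{duality} now yield
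\begin{equation}\label{decay}
H(\nu_T|\mu_*)+2\langle k_*,m(T)-y\rangle=D(T)\le e^{-c(T-2)}D(2).
\end{equation}
Both terms on the left are nonnegative. Together with Lemma \ref{lem:LSI}, this proves the inequalities in (ii).

It remains to identify $\mu_*$. We have $|m(T)-m_{\mu_*}|_2\le W_2(\nu_T,\mu_*)\to0$ as $T\to\infty$. Hence $m_{\mu_*}\ge y$, and \eqref{decay} gives $\langle k_*,m_{\mu_*}-y\rangle=0$. By \eqref{duality}, $H(\mu_*|\mu)=\Theta(k_*)$. Applying \eqref{duality} once more, every $\nu$ of finite entropy with $m_\nu\ge y$ satisfies
\[
H(\nu|\mu)\ge H(\nu|\mu_*)+H(\mu_*|\mu).
\]
So $\mu_*$ is the unique minimiser, that is, the $I$-projection of Csisz\'ar \cite{Cs}. In particular it does not depend on $u_0$. This proves (i).
\end{proof}

\section{Appendix}

Here we prove the Gaussian estimates used in Lemma \ref{lem:sewing}.

\begin{lemma}\label{lem:gauss}
Let $0<\tau=t-s\le1$ and $R=R_{[s,t]}$. Then \eqref{cond} holds uniformly in $\e$. For fixed $s$, $t$ and $x$, the four conditional expectations in \eqref{cond} converge in every $L^p(\Omega)$ as $\e\to0$.
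\end{lemma}

\begin{proof}
For $r>s$ write $X(r)=X^-(r)+X^+(r)$, where $X^-(r)=P_{r-s}X(s)$ and $X^+$ is independent of $\cF_s$. Let $\mathsf C$, $\mathsf C^-$ and $\mathsf C^+=\mathsf C-\mathsf C^-$ be the covariances of $X$, $X^-$ and $X^+$ between $(t,x)$ and $(r,x')$, for $r<t$. With $\omega_n=1+4\pi^2|n|^2$, the Fourier coefficients of $\mathsf C$ and $\mathsf C^-$ are
\[
\frac{\rho(\e n)^2}{2\omega_n}e^{-\omega_n(t-r)}\qquad\text{and}\qquad\frac{\rho(\e n)^2}{2\omega_n}e^{-\omega_n(t+r-2s)}.
\]
Hence
\[
|\mathsf C|+|\mathsf C^+|\lesssim(t-r)^{-1/2},\qquad|\mathsf C^-|\lesssim\tau^{-1/2},\qquad\E X^-(r,x)^2\lesssim(r-s)^{-1/2}.
\]
Let $X_i^-$ be the $i$-th Wick power of $X^-$. Since $|X^-(r)|_\infty\lesssim R(r-s)^{-\alpha/2}$, we have
\[
|X_i^-(r)|_\infty\preceq(r-s)^{-i\alpha/2},\qquad i=1,2,3.
\]
The identities $\E_sX(t)=X^-(t)$ and $\E_sX_2(t)=X_2^-(t)$ give two of the four bounds.

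Let $G_t$ be the kernel of $P_t$. It is positive and has mass $e^{-t}$. Write
\[
\mathcal I_{r_1}^{r_2}[\varphi]=\int_{r_1}^{r_2}\!\!\int_\T G_{t-r}(x-x')\varphi(r,x')\dd x'\dd r.
\]
Wick's formula for $X^+$ gives, at the point $x$,
\[
\E_s(XY)(t)=X^-(t)\big(P_\tau Y(s)+\mathcal I_s^t[X_3^-]\big)+3\mathcal I_s^t[\mathsf C^+X_2^-].
\]
In absolute value this is $\preceq\tau^{-\alpha/2}(1+\tau^{1-3\alpha/2})+\tau^{1/2-\alpha}\lesssim\tau^{-\alpha/2}$.

In the same way, using $b=2\mathcal I_{-\infty}^t[\mathsf C^2]$,
\begin{align*}
\E_s\Xi_s={}&X_2^-(t)\big((P_\tau-1)V(s)+\mathcal I_s^t[X_2^-]\big)+4X^-(t)\,\mathcal I_s^t[\mathsf C^+X^-]\\
&-2\mathcal I_s^t[\mathsf C^-(\mathsf C+\mathsf C^+)]-2\mathcal I_{-\infty}^s[\mathsf C^2].
\end{align*}
Up to a factor $CR^C$, the four terms are bounded by
\[
\tau^{-\alpha}\big(\tau^{(1-\kappa)/2}+\tau^{1-\alpha}\big),\qquad\tau^{1/2-\alpha},\qquad1,\qquad1+\log(1/\tau).
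\]
Each of these is $\lesssim\tau^{1-2\alpha}$.

The convergence as $\e\to0$ follows from these formulas by dominated convergence. Indeed, $X(s)$, $Y(s)$ and $V(s)$ converge by Proposition \ref{prop:known}, and the covariances converge pointwise.
\end{proof}

\end{document}
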